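# Capacity and basin of attraction of the two-stage auto-associative memory: a short leave-one-out proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the Main Theorem of Yanai and Amari on the two-stage auto-associative memory with independent unbiased patterns and modification function $f(u)=-au+(2a-1)\,\mathrm{sgn}(u)$, $a>0$. To leading order, the absolute capacity is $n/\sqrt{2\log n}$ and the one-step radius of attraction has the value they derived. As in their calculation, recall concerns a given pattern and errors placed independently of the patterns. Such a condition is necessary: for adversarial errors the radius formula is false already at $a=1/2$. The proof removes a neuron from the first stage, which turns its second-stage field into a sum of independent signs whose variance is found by orthogonality. No Gaussian approximation is used, and both sides of each threshold are proved.

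## 1 Introduction

A correlation-type memory of $n$ threshold neurons keeps a given pattern as an exact fixed point for up to about $n/(2\log n)$ stored patterns; see McEliece et al. (1987) [10] and Bovier (1999) [5]. Morita (1993) [12] found that non-monotonic recall dynamics do better with the same connection matrix. Kabashima & Mimura (2025) [8] give a recent mean-field account of such dynamics.

Yanai & Amari (1996) [15] studied a two-stage version of Morita's rule. Their Main Theorem gives the capacity $n/\sqrt{2\log n}$ and the radius of the basin of attraction for a family of piecewise linear modification functions. Their derivation, the only one we know, uses statistical neurodynamics [2]. It calculates a variance and a covariance in four cases each, evaluates the resulting Gaussian integrals, and assumes that the noise remains Gaussian at tail probabilities of order $1/n$. They describe the last step as a rough analysis.

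The present paper determines the smallest of the $n$ fields directly. Once a neuron is left out of the first stage, its field is a weighted sum of independent signs. The weights are nearly the same for every neuron, and their mean square follows from the orthogonality of monomials. This replaces the eight cases, the Gaussian integrals and the Gaussian assumption. No result of [15] is used.

The devices themselves are known. Leaving out one variable is the cavity method [11], used for entrywise analysis of iterative algorithms by Bao, Han & Xu (2023) [4], among others. Leaving out a small block to make failures independent follows Abbe, Bandeira & Hall (2016) [1]. The path count in Section 4.3 is the usual one of the moment method [3, Section 2.1].

## 2 Definition of the Model

### 2.1 Two-Stage Recall

Let $S=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_m)$ be an $n\times m$ matrix of independent signs $\xi_i^\mu$. Here a *sign* is a uniform random element of $\{-1,1\}$. Put
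$$r=\frac mn,\qquad \lambda=\sqrt{2\log n},\qquad W=(w_{ij})=\frac1nSS^T-rI .$$
A state $x\in\{-1,1\}^n$ is updated to $x'$ by
$$u=Wx,\qquad \tilde u=W\{x+f(u)\},\qquad x'=\mathrm{sgn}(\tilde u),$$
where the odd function
$$f(u)=-au+c\,\mathrm{sgn}(u),\qquad f(0)=0,\tag{1}$$
acts componentwise. The constants $a,c$ are fixed. The output assigned to $\tilde u_i=0$ plays no role.

### 2.2 Recall Probability, Capacity, and Basin of Attraction

Let $x$ be obtained from a given pattern, say $\boldsymbol\xi_1$, by reversing a prescribed set of $dn$ components. Its distance from the pattern is $d$ and its overlap is $l=1-2d$. By symmetry,
$$P(m,d)=\Pr\{x'=\boldsymbol\xi_1\}$$
depends neither on the chosen pattern nor on the set. The radius of the basin of attraction is the distance up to which $P(m,d)\to1$. The absolute capacity is the largest $m$ for which this radius is positive. Both are understood to leading order as $n\to\infty$.

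These are the quantities calculated in [15, Sections 4 and 5], where $x$ is treated as independent of the other patterns, as in [10]. The wording of [15, Section 2.5] can also be read as requiring simultaneous recall from every state of a Hamming ball. Appendix B shows that the radius formula is false under that reading. For the distinction between random and arbitrary errors in the conventional model, see Komlós & Paturi (1988) [9].

### 2.3 Notation and Standard Inequalities

The parameters $m$ and $d$ may vary with $n$. We write $\|\cdot\|$ for the Euclidean or operator norm, $C$ for constants independent of $n$, and "w.h.p." for "with probability tending to 1". The notation $X=O_P(t)$ means that $X/t$ is bounded in probability, and $X=o_P(t)$ that it tends to 0 in probability.

We use three textbook facts. In the first two, $\eta$ is a vector of independent signs and $v$ is fixed.

- **(F1)** (Hoeffding [7].) For $t\ge0$, $\Pr\{\eta\cdot v>t\|v\|\}\le e^{-t^2/2}$.
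- **(F2)** (Kolmogorov; see [13, Theorem 5.2.2].) For each $\gamma>0$ there are $t_0,\delta>0$ such that $\Pr\{\eta\cdot v>t\|v\|\}\ge e^{-(1+\gamma)t^2/2}$ whenever $v\neq0$, $t\ge t_0$ and $t\|v\|_\infty\le\delta\|v\|$.
- **(F3)** (See [14, Theorem 4.4.5].) $E\|S\|^2\le C(n+m)$.

## 3 The One-Step Update: Main Results

Recall succeeds if all the margins $\xi_i^1\tilde u_i$ are positive, and fails if one is negative. It is therefore enough to locate the smallest.

**Margin Lemma** *Let $f$ be given by Eq. (1). Suppose that $l\ge l_0$ for a constant $l_0>0$, and that $r\log\log n\to0$. Then*
$$\min_i\xi_i^1\tilde u_i=L-\lambda\sigma+o_P(1+\lambda\sigma),$$
*where*
$$L=(1-a)l+c,\qquad \sigma^2=r\left[(1-a)^2(1-l^2)+\{c+(1-2a)l\}^2+a^2r\right].$$

The theorem of [15] concerns the case $c=2a-1$.

**Main Theorem** *Let $f(u)=-au-(1-2a)\,\mathrm{sgn}(u)$ with $a>0$, and fix $\varepsilon>0$.*

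*(i) The absolute capacity is*
$$m_c=\frac n{\sqrt{2\log n}}.$$
*Precisely, $P(m,d)\to1$ if $m\le(1-\varepsilon)m_c$ and $d=o(1/\sqrt{\log n})$, while $P(m,0)\to0$ if $m\ge(1+\varepsilon)m_c$.*

*(ii) If $m/m_c\to\rho\in(0,1]$, the radius of the basin of attraction is*
$$D=\begin{cases}\dfrac{(1-\rho^2)a^2}{4\rho(1-a)^2}\,\tau,\quad \tau=(2\log n)^{-1/2}&(a\ne1),\\[3mm] \dfrac12\sqrt{\dfrac{1-\rho^2}{\rho}}\;\tau,\quad \tau=(2\log n)^{-1/4}&(a=1).\end{cases}$$
*Precisely, $P(m,d)\to1$ if $0\le d\le D-\varepsilon\tau$, while $P(m,d)\to0$ if $D+\varepsilon\tau\le d\le\frac12-\varepsilon$.*

The limits hold along arbitrary sequences, and hence uniformly over the ranges of $d$ in (ii). At $\rho=1$, part (ii) says that the radius is $o(\tau)$.

The linear case needs no further work.

**Corollary** *For $f(u)=-au$ with $0<a<1$ and $a\ne1/2$, part (i) holds with*
$$m_c=\left(\frac{1-a}{1-2a}\right)^2\frac n{2\log n}.$$

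## 4 Proof of the Margin Lemma

### 4.1 Method: Leaving Out a Set of Neurons

Multiply the $i$th component of $x$ and of every pattern by $\xi_i^1$. Since $f$ is odd, this multiplies $\tilde u_i$ by $\xi_i^1$. We may thus assume that $\boldsymbol\xi_1=\mathbf 1=(1,\dots,1)^T$, that $x$ is deterministic with mean $l$, and that the rows $\eta_i=(\xi_i^2,\dots,\xi_i^m)$ consist of independent signs.

For a set $K$ of neurons, define
$$u_j^K=\sum_{k\notin K}w_{jk}x_k,\qquad z_j^K=\begin{cases}x_j+f(u_j^K)&(j\notin K),\\0&(j\in K),\end{cases}\qquad \binom{L^K}{b^K}=\frac1nS^Tz^K,$$
where $L^K$ is a scalar and $b^K=(b^K_2,\dots,b^K_m)$. We write the superscript $i$ for $\{i\}$. Both $L^K$ and $b^K$ depend only on the rows outside $K$, and $(Wz^i)_i=L^i+\eta_i\cdot b^i$.

Leaving out $i$ changes $u_j$ by $w_{ij}x_i$. This can alter its sign only if $|u_j|\le|w_{ij}|$. Since $\sum_jw_{ij}^2\le r\|S\|^2/n$, we obtain
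$$|\tilde u_i-L^i-\eta_i\cdot b^i|\le|a|\,r\frac{\|S\|^2}{n}+2|c|R_i,\qquad R_i=\sum_j|w_{ij}|\,1\{|u_j|\le|w_{ij}|\}.\tag{2}$$

If each vector $v^i$ is independent of $\eta_i$, then (F1) and a union bound show, for every fixed $\gamma>0$, that w.h.p.
$$|\eta_i\cdot v^i|\le(1+\gamma)\lambda\|v^i\|\quad\text{for all }i.\tag{3}$$
Nothing so far restricts $r$.

### 4.2 Removal of the Sign Function

The first-stage field is
$$u_j=l-\frac{x_j}n+\frac1n\sum_{\nu\ge2}\sum_{k\ne j}\xi_j^\nu\xi_k^\nu x_k.\tag{4}$$
For fixed $j$, the $(m-1)(n-1)$ summands are independent signs. In particular, $E(u_j-l)^2\le r$.

Put $\omega=\lambda/\sqrt n$. Since $r\to0$, (F1) gives $\max_j|u_j|\le\lambda$ and $\max_{i,j}|w_{ij}|\le\omega$ w.h.p. For large $n$ we also have
$$\Pr\{u_j\le l/2\}\le e^{-l_0^2/(9r)}\le\lambda^{-8},\qquad \Pr\{|u_j|\le\omega\}\le C\omega\lambda^{-8}.\tag{5}$$
The first bound follows from (F1) and $r\log\lambda\to0$. For the second, $u_j$ is a shifted and scaled binomial variable, so its point probabilities increase up to its mean. Shifting $[-\omega,\omega]$ to the right by multiples of the lattice spacing $2/n$ gives at least $l/(8\omega)$ disjoint intervals below $l/2$. Each is at least as probable as $[-\omega,\omega]$, so the second bound follows from the first.

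By Eq. (5) and Markov's inequality, w.h.p.
$$\max_iR_i\le\omega\,\#\{j:|u_j|\le\omega\}=O_P(n\omega^2\lambda^{-8})=o_P(1).$$
With (F3), this shows that the right side of Eq. (2) is $o_P(1)$ uniformly in $i$.

Now replace every first-stage sign by $+1$, and define
$$z=x-au+c\mathbf 1,\qquad \binom{\bar z}{b}=\frac1nS^Tz .$$
For $j\notin K$,
$$|z_j^K-z_j|\le C\left(|u_j^K-u_j|+1\{u_j\le l/2\}\right),$$
because $u_j^K\le0$ forces either $u_j\le l/2$ or $|u_j^K-u_j|\ge l/2$. For $j\in K$ the difference is $|z_j|$, and $\|z\|_\infty\le C\lambda$ w.h.p. Also $\|u^K-u\|^2\le\|W\|^2|K|$, and $\|W\|=O_P(1)$. Hence, uniformly over $|K|\le n\lambda^{-8}$, we have $\|z^K-z\|^2=O_P(n\lambda^{-6})$, and so
$$|L^K-\bar z|+\|b^K-b\|=O_P(\lambda^{-3}).\tag{6}$$
Finally, $\bar z-L=-\frac an\sum_j(u_j-l)=O_P(\sqrt r)$. Eq. (2) therefore becomes
$$\tilde u_i=L+\eta_i\cdot b^i+o_P(1)\quad\text{uniformly in }i.\tag{7}$$

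### 4.3 The Weight Vector

Insert Eq. (4) into $b_\mu=\frac1n\sum_j\xi_j^\mu z_j$ and separate the term $\nu=\mu$. This gives the exact formula
$$b_\mu=\frac1n\sum_jg_j\xi_j^\mu-\frac a{n^2}\sum_{\nu\ne1,\mu}\ \sum_{j\ne k}x_k\,\xi_j^\mu\xi_j^\nu\xi_k^\nu,\qquad g_j=\Big(1-a+\frac{2a}n\Big)x_j+c-al.\tag{8}$$
The monomials in Eq. (8) are distinct, and hence orthonormal. Up to $O(1/n)$, the numbers $g_j$ have mean $c+(1-2a)l$ and variance $(1-a)^2(1-l^2)$. Therefore
$$E\|b\|^2=\frac rn\sum_jg_j^2+a^2r^2+O(1/n)=\sigma^2+O(1/n).$$

One count now gives both
$$\mathrm{Var}\,\|b\|^2=\sum_{\mu,\mu'}\mathrm{Cov}(b_\mu^2,b_{\mu'}^2)=O(1/n)\qquad\text{and}\qquad\sum_\mu Eb_\mu^4=O(1/n).\tag{9}$$
Regard $\xi_j^\mu$ as an edge between neuron $j$ and pattern $\mu$. A monomial in Eq. (8) is a path from $\mu$ of length $e\in\{1,3\}$, with coefficient $O(n^{-(e+1)/2})$. Both sums in Eq. (9) expand over quadruples of paths. A quadruple contributes nothing if some edge is used only once. It also contributes nothing if its union is disconnected, since it is then a covariance of independent factors.

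A remaining quadruple of total length $2s\le12$ has at most $s$ distinct edges, and so at most $s+1$ vertices. As $m\le n$, there are $O(n^{s+1})$ such quadruples, each contributing $O(n^{-s-2})$. This proves Eq. (9).

The inequalities of Chebyshev and Markov give $\|b\|=\sigma+O_P(n^{-1/4})$ and $\|b\|_\infty=O_P(n^{-1/4})$. By Eq. (6), uniformly over $|K|\le n\lambda^{-8}$,
$$\|b^K\|=\sigma+O_P(\lambda^{-3}),\qquad\|b^K\|_\infty=O_P(\lambda^{-3}).\tag{10}$$

### 4.4 The Smallest Margin

Fix $0<\gamma<1$. Eqs. (3), (7) and (10) give
$$\max_i|\tilde u_i-L|\le(1+\gamma)\lambda\sigma+o_P(1).\tag{11}$$
This proves the lemma along those $n$ for which $\sigma<\lambda^{-3/2}$. Assume from now on that $\sigma\ge\lambda^{-3/2}$.

Fix a set $K$ of $\lfloor n\lambda^{-8}\rfloor$ neurons. For $i\in K$, the vector $b^i-b^K$ is independent of $\eta_i$. Eqs. (3), (6) and (7) thus give
$$\tilde u_i=L+\eta_i\cdot b^K+o_P(1)\quad\text{uniformly in }i\in K.$$
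Condition on the rows outside $K$. The sums $\eta_i\cdot b^K$, $i\in K$, are then independent and symmetric. By Eq. (10), $\lambda\|b^K\|_\infty/\|b^K\|=o_P(1)$. So w.h.p. (F2) applies, and each sum is below $-(1-\gamma)\lambda\|b^K\|$ with conditional probability at least
$$n^{-(1+\gamma)(1-\gamma)^2}\ge n^{\gamma-1}.$$
The probability that none is below this level is at most $\exp(-|K|n^{\gamma-1})\to0$. Consequently
$$\min_i\tilde u_i\le L-(1-\gamma)\lambda\sigma+o_P(1).$$
Since $\gamma$ is arbitrary, this and Eq. (11) prove the Margin Lemma. ∎

## 5 Proof of the Main Theorem

Since $L$ is bounded, the lemma gives the following criterion under its hypotheses:
$$P(m,d)\to\begin{cases}1&\text{if }\liminf(L-\lambda\sigma)>0,\\0&\text{if }\limsup(L-\lambda\sigma)<0.\end{cases}\tag{12}$$
Put $c=2a-1$, $l=1-2d$ and $\rho_n=r\lambda=m/m_c$. Then
$$L=a-2(1-a)d,\qquad\lambda^2\sigma^2=a^2\rho_n^2+4\rho_n\lambda\left[(1-a)^2d(1-d)+(2a-1)^2d^2\right].\tag{13}$$

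### 5.1 Absolute Capacity

If $\rho_n\le1-\varepsilon$ and $d=o(1/\lambda)$, then $L-\lambda\sigma\ge a\varepsilon-o(1)$, so recall succeeds w.h.p.

If $\rho_n\ge1+\varepsilon$ and $d=0$, then $L-\lambda\sigma\le-a\varepsilon$. Recall thus fails w.h.p. whenever $r<(\log\lambda)^{-2}$, a range that includes every fixed multiple of $m_c$ above the threshold. Appendix A checks that recall does not reappear at the far larger loads $r\ge(\log\lambda)^{-2}$. This proves (i).

### 5.2 Radius of the Basin of Attraction

Let $\rho_n\to\rho$ and write $d=t\tau$. Passing to subsequences, we may assume that $t$ is bounded or tends to infinity. If $t\to\infty$, then $\lambda\sigma\to\infty$ by Eq. (13), and recall fails w.h.p. If $t$ is bounded, then $L\to a$ and
$$L^2-\lambda^2\sigma^2=o(1)+\begin{cases}a^2(1-\rho^2)-4\rho(1-a)^2t&(a\ne1),\\1-\rho^2-4\rho t^2&(a=1).\end{cases}$$
In each case the expression is strictly decreasing in $t\ge0$ and vanishes at $t=D/\tau$. Eq. (12) proves (ii). ∎

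### 5.3 Linear Modification Functions

For $c=0$, $a\neq1/2$, $d\to0$ and $r\to0$, we have $L\to1-a$ and $\sigma^2\sim(1-2a)^2r$. For $0<a<1$, Eq. (12) places the threshold at $r\lambda^2=(1-a)^2/(1-2a)^2$. Appendix A again covers large loads, and the Corollary follows. ∎

## 6 Summary and Discussion

For a given pattern and independently placed errors, the capacity and both radius formulas come from the single comparison of $L$ with $\sigma\sqrt{2\log n}$. The three nonnegative terms of $\sigma^2$ explain the results. At $l=1$, the choice $c=2a-1$ leaves only $a^2r^2$. The noise then has size $r$ instead of $\sqrt r$, which raises the capacity. The further choice $a=1$ removes the term linear in $d$, which enlarges the basin.

The lemma also covers the small loads discussed in [15]. For example, if $a=c=1$ and $m\sim\kappa n/(2\log n)$, then $L=1$ and $\lambda\sigma\to2d\sqrt\kappa$ for fixed $d$. Thus $P(m,d)\to1$ for every fixed $d<1/2$ when $\kappa\le1$.

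We have not treated the following:

- General modification functions, or the updated distance at a fixed positive loading rate. These belong to the Fundamental Lemma of [15], which the present proof bypasses.
- The recall probability inside the critical windows.
- The true radius for adversarial errors, and recall in several steps.

# Appendix

We keep the normalization $\boldsymbol\xi_1=\mathbf 1$ and the notation of Section 4.1.

## A No Recall Far Above the Capacity

The capacity calculation of [15] assumes $r\ll1$. Since the capacity is defined as a largest admissible $m$, we also exclude all larger loads.

*If $a>0$, $c$ is any constant and $r\ge(\log\lambda)^{-2}$, then $P(m,0)\to0$.*

We use the Littlewood–Offord inequality of Erdős [6]: if at least $k$ components of $v$ have modulus at least $\beta$, then $\eta\cdot v$ lies in a given interval of length $t$ with probability at most $C(1+t/\beta)/\sqrt k$. With $x=\mathbf 1$, Eq. (4) gives
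$$\Pr\{|u_j|\le t\}\le Ct/\sqrt r\qquad(t\ge1/n).\tag{A.1}$$

Passing to subsequences, we may assume that $r\to\infty$ or that $r$ is bounded. In the first case consider
$$\sum_i\tilde u_i=\sum_j(u_j-au_j^2+c|u_j|).$$
The summands on the right are bounded above. By Eq. (A.1), all but $o_P(n)$ of them are below $-1$. So some $\tilde u_i$ is negative w.h.p.

Now let $r$ be bounded. Let $K$ be the union of disjoint sets $K_1,K_2$, each of size $\lfloor n/\lambda\rfloor$. Let $i^*$ be the first index in $K_1$ minimizing $\eta_i\cdot b^K$. It suffices to prove
$$\tilde u_{i^*}=\eta_{i^*}\cdot b^K+O_P(\lambda^{6/7}),\qquad\eta_{i^*}\cdot b^K\le-\lambda^{9/10}\ \text{ w.h.p.}\tag{A.2}$$

**First estimate.** For $0<t\le1$,
$$|f(v)-f(u)|\le C\left(|v-u|/t+1\{|u|\le t\}\right).$$
Take $t=\lambda^{-1/3}$. Eq. (A.1), (F3) and $Eu_j^2\le C$ give, uniformly in $J\subset K$,
$$\|z^J-z^\emptyset\|^2=O_P\left(|K|/t^2+nt/\sqrt r\right)=O_P(n\lambda^{-2/7}).$$
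Hence $L^J$ and $\|b^J\|$ are $O_P(1)$, and $\|b^i-b^K\|=O_P(\lambda^{-1/7})$, uniformly in $J\subset K$ and $i\in K$. By Eqs. (2) and (3), it remains to bound $R_{i^*}$.

Fix $j$ and condition on all rows outside $K_2\setminus\{j\}$. This fixes $i^*$ and $w_{i^*j}$, while $nu_j$ still contains at least $(m-1)(|K_2|-1)$ independent signs. A nonzero $w_{i^*j}$ has modulus at least $1/n$. In that case $|u_j|\le|w_{i^*j}|$ has conditional probability at most $C|w_{i^*j}|\sqrt{\lambda/r}$. Therefore
$$ER_{i^*}\le C\sqrt{\lambda/r}\;E\sum_jw_{i^*j}^2=O(\sqrt\lambda).$$

**Second estimate.** Put $\beta=\lambda^{-1/30}$ and fix $\mu\ge2$. We first show that $|b_\mu^K|\ge\beta^2/\sqrt n$ w.h.p.

For $j\notin K$ write $u_j^K=v_j+q\xi_j^\mu$, where $q=\frac1n\sum_{k\notin K}\xi_k^\mu$ and $v_j$ does not involve $\boldsymbol\xi_\mu$. Pair off the neurons outside $K$. Condition on the other patterns, on the pair sums $\xi_j^\mu+\xi_k^\mu$, and on the unpaired entry if there is one. This fixes $q$ and the numbers
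$$h_j=1+\tfrac12\{f(v_j+q)+f(v_j-q)\}.$$
Then $nb_\mu^K$ is a constant plus independent terms $\pm(h_j-h_k)$, one for each pair of sum zero.

For a fixed pair, $h_j-h_k+a(v_j-v_k)$ belongs to $\frac c2\{-4,\dots,4\}$, and
$$v_j-v_k=\frac1n\sum_{\nu\ne\mu}(\xi_j^\nu-\xi_k^\nu)\sum_{i\notin K\cup\{j,k\}}\xi_i^\nu .$$
Rows $j$ and $k$ differ in at least $m/3$ of these columns w.h.p. Given only two such rows, the last expression is $2/n$ times a sum of at least $mn/4$ independent signs. Thus
$$\Pr\{|h_j-h_k|<\beta\}\le C\beta/\sqrt r+o(1)=o(1).$$
There are $n/4+o_P(n)$ pairs of sum zero. By Markov's inequality, w.h.p. at least $n/5$ of them have $|h_j-h_k|\ge\beta$. The Littlewood–Offord inequality now gives $\Pr\{|b_\mu^K|<\beta^2/\sqrt n\}\le C\beta+o(1)=o(1)$.

By symmetry in $\mu$, Markov's inequality and $\|b^K\|=O_P(1)$, all but $o_P(m)$ components of $b^K$ have modulus between $\beta^2/\sqrt n$ and $n^{-1/4}$. W.h.p. they form a vector of norm at least $\beta^2\sqrt r/2$.

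Condition on the rows outside $K$, and apply (F2) to this vector with $t=\lambda/2$ and $\gamma=1$. The other components independently make a nonpositive contribution with probability at least $1/2$. Hence the independent events
$$\eta_i\cdot b^K\le-\lambda\beta^2\sqrt r/4\qquad(i\in K_1)$$
each have probability at least $1/(2\sqrt n)$, and one of them occurs w.h.p. Since $\lambda\beta^2\sqrt r/4\ge\lambda^{9/10}$ for large $n$, Eq. (A.2) follows. ∎

## B Failure of the Radius Formula for Adversarial Errors

*Let $a=1/2$, $c=0$ and $m/m_c\to\rho\in(0,1)$. Then w.h.p. some state within distance $n^{-1/3}=o(D)$ of $\boldsymbol\xi_1$ is not mapped to $\boldsymbol\xi_1$.*

Here $\tilde u=Mx$ with $M=W-W^2/2$. For $j\ne1$,
$$M_{1j}=\Big(\frac12+\frac1n\Big)w_{1j}-\frac{e_j}2,\qquad e_j=\frac1{n^2}\sum_{k\ne1,j}\sum_{\mu\ne\nu}\xi_1^\mu\xi_k^\mu\xi_k^\nu\xi_j^\nu,$$
and $Ee_j^2\le r^2/n$ by orthogonality.

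Put $N=\lfloor n^{2/3}\rfloor$ and $J=\{2\le j\le N+1:w_{1j}>0\}$. The $w_{1j}$ are independent and identically distributed, with second moment $r/n$. By the central limit theorem, $E\max(w_{1j},0)\sim\sqrt{r/(2\pi n)}$. Chebyshev's inequality, together with $\sum_{j\in J}|e_j|=O_P(Nr/\sqrt n)$, gives
$$\sum_{j\in J}M_{1j}=\Big(\frac12+o_P(1)\Big)N\sqrt{\frac r{2\pi n}},$$
which tends to infinity in probability. On the other hand, $(M\mathbf 1)_1=O_P(1)$ by Eq. (11). Reversing the components of $\mathbf 1$ in $J$ therefore gives, w.h.p.,
$$\tilde u_1=(M\mathbf 1)_1-2\sum_{j\in J}M_{1j}<0.\qquad∎$$

# References

[1] Abbe, E., Bandeira, A. S. & Hall, G. (2016): Exact recovery in the stochastic block model, *IEEE Trans. Information Theory*, vol. 62, pp. 471–487

[2] Amari, S. & Maginu, K. (1988): Statistical neurodynamics of associative memory, *Neural Networks*, vol. 1, pp. 63–73

[3] Anderson, G. W., Guionnet, A. & Zeitouni, O. (2010): "An Introduction to Random Matrices", Cambridge University Press

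[4] Bao, Z., Han, Q. & Xu, X. (2023): A leave-one-out approach to approximate message passing, arXiv:2312.05911

[5] Bovier, A. (1999): Sharp upper bounds on perfect retrieval in the Hopfield model, *J. Applied Probability*, vol. 36, pp. 941–950

[6] Erdős, P. (1945): On a lemma of Littlewood and Offord, *Bull. Amer. Math. Soc.*, vol. 51, pp. 898–902

[7] Hoeffding, W. (1963): Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30

[8] Kabashima, Y. & Mimura, K. (2025): Dynamical mean field approach to associative memory model with non-monotonic transfer functions, arXiv:2510.19146

[9] Komlós, J. & Paturi, R. (1988): Convergence results in an associative memory model, *Neural Networks*, vol. 1, pp. 239–250

[10] McEliece, R. J., Posner, E. C., Rodemich, E. R. & Venkatesh, S. S. (1987): The capacity of the Hopfield associative memory, *IEEE Trans. Information Theory*, vol. IT-33, pp. 461–482

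[11] Mézard, M., Parisi, G. & Virasoro, M. A. (1987): "Spin Glass Theory and Beyond", World Scientific

[12] Morita, M. (1993): Associative memory with nonmonotone dynamics, *Neural Networks*, vol. 6, pp. 115–126

[13] Stout, W. F. (1974): "Almost Sure Convergence", Academic Press

[14] Vershynin, R. (2018): "High-Dimensional Probability", Cambridge University Press

[15] Yanai, H.-F. & Amari, S. (1996): Auto-associative memory with two-stage dynamics of nonmonotonic neurons, *IEEE Trans. Neural Networks*, vol. 7, pp. 803–815
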